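# A fourth-moment proof of asymptotic normality for backfitting in semiparametric mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiang and Yao (2018) estimate the constant proportions and variances of a normal mixture of nonparametric regressions by one-step backfitting. Their main theorem states that the estimate is asymptotically normal at the root-$n$ rate. We give a short, self-contained proof for the consistent solution of the likelihood equations, in which one fourth-moment bound replaces the theory of uniform expansions of local likelihood estimates. We assume a positive smooth covariate density on a compact interval, twice continuously differentiable means, nonsingular information, a bounded symmetric kernel of compact support, and a bandwidth with $nh^4\to0$ and $nh^2\to\infty$. The last condition is weaker than the one used in the original proof. A one-component example shows that it cannot be relaxed, and that the condition printed in the original statement is insufficient.

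**Keywords** Backfitting · Kernel regression · Local likelihood · Mixture of regressions · Two-step estimation

## 1 Introduction

Mixtures of regressions describe populations made of unobserved groups, each with its own regression function. Several nonparametric versions are available. Huang and Yao (2012) let the mixing proportions vary with a covariate; Huang et al. (2013) let the proportions, means and variances all vary; Xiang and Yao (2018) kept the proportions and variances constant and left the means unspecified. The main result of the last paper, its Theorem 1, is the root-$n$ asymptotic normality of a backfitting estimate of these constants.

The proof of Xiang and Yao imports from Huang et al. (2013) a uniform expansion of the local likelihood estimate, with an explicit remainder rate. Such expansions rest on sup-norm rates for kernel averages, of the kind proved by Mack and Silverman (1982). The proof then applies a quadratic approximation lemma and projects a double sum. General frameworks for two-step estimation are also available (Newey 1994; Cattaneo and Jansson 2018; Choi and Yang 2019). They impose high-level conditions on the first step, which would still have to be verified for an implicitly defined maximizer of a nonconcave likelihood.

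In this article we show that no uniform rate is needed. Let $e_i$ measure the error of the local score and local Hessian at the $i$th observation. An elementary calculation gives
$$E\sum_{i=1}^n e_i^4\le C\Big(nh^4+\frac1{nh^2}\Big),$$
and the bandwidth conditions $nh^4\to0$ and $nh^2\to\infty$ say exactly that the right side tends to zero. This one bound gives $\max_i e_i\to0$ in probability, so all $n$ local estimates exist and are consistent. By the Cauchy–Schwarz inequality it also makes every quadratic remainder negligible. Only one variance computation is left. The proof uses no chaining, truncation or exponential inequality, and the only limit theorems it needs are the law of large numbers and the central limit theorem.

The individual devices are classical. Bounding a maximum over sample points by a sum of moments appears, for example, in Robinson (1987). Locating a likelihood root through the nearby Hessian goes back to Cramér (1946) and Foutz (1977). The variance computation is that of Hoeffding (1948), as used for kernel estimates by Powell et al. (1989), and it corresponds to the projection step of Xiang and Yao. Our contribution is to let the fourth-moment bound do all the remaining work.

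One hypothesis has to be corrected. Xiang and Yao print the condition $nh^2\log(1/h)\to\infty$. Their proof uses $nh^2/\log(1/h)\to\infty$, which is also the form in their related paper (Xiang and Yao 2017). Under the printed condition the theorem is false. We prove it under $nh^2\to\infty$, which covers the intended range, and show that no weaker lower bound on $h$ suffices in general.

Section 2 sets out the model, the estimate and the results. Section 3 gives the example on bandwidths, and Sect. 4 has closing comments. The conditions and all proofs are in the Appendix.

## 2 Estimation procedure and asymptotic properties

### 2.1 The model

Write $\vartheta=(\mu,b)$, where $\mu\in\mathbb R^k$ and $b=(\pi_1,\dots,\pi_{k-1},\sigma_1^2,\dots,\sigma_k^2)$, and put $\pi_k=1-\sum_{j<k}\pi_j$. Call $\vartheta$ *admissible* if all $k$ proportions and variances are positive. With $\phi$ the normal density, let
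$$p(y\mid\vartheta)=\sum_{j=1}^k\pi_j\phi(y\mid\mu_j,\sigma_j^2),\qquad \ell(\vartheta,y)=\log p(y\mid\vartheta).$$
The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $Z=(X,Y)$. The covariate has density $f$ and support $\mathcal X$. Given $X=x$, the response has density $p(\cdot\mid\theta(x))$, where $\theta(x)=(m(x),\beta)$ and $\beta$ is constant. We write $E_x$ for expectation given $X=x$.

### 2.2 One-step backfitting

Let $K_h(t)=K(t/h)/h$. The procedure first obtains $\tilde\theta(x)=(\tilde m(x),\tilde\beta(x))$ by maximizing
$$\ell_1(\vartheta;x)=\sum_{t=1}^n\ell(\vartheta,Y_t)K_h(X_t-x).$$
It then obtains $\hat\beta$ by maximizing
$$\ell_2(b)=\sum_{i=1}^n\ell\big((\tilde m(X_i),b),Y_i\big).$$
Finally it obtains $\hat m(x)$ by maximizing, with a bandwidth $\eta$,
$$\ell_3(\mu;x)=\sum_{t=1}^n\ell\big((\mu,\hat\beta),Y_t\big)K_\eta(X_t-x).$$

For $k\ge2$ the function $\ell_1$ is unbounded above and is unchanged by relabelling the components. As usual, therefore, a maximizer means the local maximizer near the true value. Its existence and uniqueness are part of Theorem 1.

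### 2.3 Asymptotic properties

Let $s$ and $H$ be the gradient and Hessian of $\ell$ in $\vartheta$, and let $I_\theta(x)=-E_xH(\theta(x),Y)$. Subscripts $m$ and $\beta$ indicate blocks, so $I_\theta$ has blocks $I_m$, $I_{\beta m}$ and $I_\beta$. Let $[I_\theta^{-1}]_m$ be the first $k$ rows of $I_\theta^{-1}$, and define
$$a(x)=I_{\beta m}(x)[I_\theta^{-1}(x)]_m,\qquad \varpi(z)=a(x)s(\theta(x),y),\qquad \psi(z)=s_\beta(\theta(x),y)-\varpi(z),$$
where $z=(x,y)$. Put $B=E\,I_\beta(X)$ and $\Sigma=\operatorname{Var}\psi(Z)$. These are the matrices in Theorem 1 of Xiang and Yao (2018).

**Theorem 1** *Assume conditions (A1)–(A5) of the Appendix. There is $r>0$ such that the following statements hold with probability tending to one.*

(i) *For every $i$, the function $\ell_1(\cdot\,;X_i)$ has exactly one stationary point $\tilde\theta(X_i)$ in the ball of radius $r$ about $\theta(X_i)$.*

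(ii) *The resulting $\ell_2$ has exactly one stationary point $\hat\beta$ in the ball of radius $r$ about $\beta$.*

*Each of these points is the maximizer over its ball. Moreover, $\max_i|\tilde\theta(X_i)-\theta(X_i)|=o_p(1)$ and*
$$\sqrt n(\hat\beta-\beta)=B^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1)\xrightarrow{D}N(0,B^{-1}\Sigma B^{-1}).$$

By uniqueness, the conclusion applies to every solution of the likelihood equations that is consistent, uniformly over the $X_i$ in the first step. A remark in the Appendix treats maximization over larger compact sets.

The same lemmas give the limit law of the third step. Fix an interior point $x$ of $\mathcal X$. Let $\Lambda(u)=E_us_m(\theta(x),Y)$, $\kappa_2=\int t^2K(t)\,dt$ and $\nu_0=\int K^2(t)\,dt$, and put
$$\Delta(x)=I_m^{-1}(x)\Big\{\tfrac12\Lambda''(x)+\frac{f'(x)}{f(x)}\Lambda'(x)\Big\}\kappa_2\eta^2 .$$

**Theorem 2** *Assume (A1)–(A5), $\eta\to0$ and $n\eta\to\infty$. With probability tending to one, $\ell_3(\cdot\,;x)$ has exactly one stationary point $\hat m(x)$ in the ball of radius $r$ about $m(x)$, and it is the maximizer there. Moreover,*
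$$\sqrt{n\eta}\,\{\hat m(x)-m(x)-\Delta(x)+o_p(\eta^2)\}\xrightarrow{D}N\big(0,\ \nu_0f^{-1}(x)I_m^{-1}(x)\big).$$

Xiang and Yao state their Theorem 2 with $\eta=h$ and without restricting $h$ beyond $h\to0$ and $nh\to\infty$. Their proof, however, invokes the root-$n$ consistency of $\hat\beta$. We claim the result only when the first-step bandwidth satisfies (A1).

## 3 An example

Let $k=1$, let $X$ be uniform on $[0,1]$, let $Y$ be standard normal and independent of $X$, and take $K(t)=(1-|t|)_+$. Conditions (A2)–(A5) hold. Here $\beta=\sigma^2=1$, $I_{\beta m}=0$ and $B=\Sigma=1/2$, so the limit in Theorem 1 is $N(0,2)$.

**Proposition 1** *In this example, suppose that $h\to0$ and $nh\to\infty$, but $nh^2$ does not tend to infinity. Then $\sqrt n(\hat\sigma^2-1)$ does not converge in distribution to $N(0,2)$.*

The choice $h=n^{-1/2}$ satisfies both $nh^4\to0$ and $nh^2\log(1/h)\to\infty$, and the example meets the other conditions of Xiang and Yao's theorem. The printed bandwidth condition is therefore insufficient. The obstruction is a bias of order $1/(nh)$, of the type studied by Cattaneo and Jansson (2018).

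## 4 Discussion

A sup-norm rate for the local estimates carries a logarithmic factor, which is the source of the logarithm in the original bandwidth condition. But $\ell_2$ involves those estimates only at the $n$ observations, and only through a sum. A bound on the sum of their fourth powers is enough, and it is both easier to prove and free of the logarithm.

We have not considered the other results of Xiang and Yao (2018), on the ascent property of the algorithms and on the generalized likelihood ratio test.

## Appendix

### Technical conditions

(A1) $nh^4\to0$ and $nh^2\to\infty$.

(A2) $\mathcal X$ is a compact interval, on which $f$ is positive and continuously differentiable.

(A3) $m$ is twice continuously differentiable on $\mathcal X$, and the true proportions and variances are positive.

(A4) $I_\theta(x)$ is positive definite for every $x\in\mathcal X$.

(A5) $K$ is a bounded symmetric probability density with compact support.

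Conditions (A2)–(A5) follow from (C3), (C4), (C6), (C7), (C9) and (C10) of Xiang and Yao, with $\mathcal X$ an interval as in their identifiability result. For (A2), note that $f(x)$ is the joint density at $(x,0)$ divided by $p(0\mid\theta(x))$. Their (C5) and (C8) are not needed.

### Notation and two lemmas

We write $|\cdot|$ for the Euclidean or operator norm, and $C$ for constants that do not depend on $n$, $h$, $i$ or $x$. After rescaling, $K$ is supported in $[-1,1]$. Throughout, $h$ is small and $nh\ge1$.

Fix a compact convex set $\Theta$ of admissible parameters whose interior contains $\theta(\mathcal X)$. A derivative of order $j$ of $\pi_l\phi(y\mid\mu_l,\sigma_l^2)$ equals that function times a polynomial in $y$ of degree at most $2j$, with coefficients bounded on $\Theta$. Hence the derivatives of $p$ of order $j\le3$ are bounded by $C(1+y^2)^jp$, and those of $\ell$ by $C(1+y^2)^j$. With $M(y)=C(1+y^2)^3$, we thus have on $\Theta$
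$$|\ell|,\ |s|,\ |H|\le M(y),\qquad |H(\vartheta,y)-H(\vartheta',y)|\le M(y)|\vartheta-\vartheta'|. \tag{1}$$

Also, $p(y\mid\theta(u))$ and its first two derivatives in $u$ are bounded by $Ce^{-y^2/C}$. So every moment of $M(Y)$ under $E_u$ is bounded in $u$, and differentiation under the integral gives $E_xs(\theta(x),Y)=0$ and the following fact:
$$\text{if }|q|\le M,\text{ then }u\mapsto E_uq(Y)\text{ has two continuous derivatives bounded by }C. \tag{2}$$

By continuity and (A4), the eigenvalues of $I_\theta(x)$ are at least some $\lambda>0$. The same bound holds for $I_m(x)$ and $B$. Put $A=1+\sup_xE_xM(Y)$. Choose $r>0$ so that $Ar\le\lambda/4$ and $\Theta$ contains the ball of radius $2r$ about every $\theta(x)$.

Let $c(x)=EK_h(X-x)$ and $w(x,u)=K_h(u-x)/c(x)$. At least one half of the kernel window lies in $\mathcal X$, so $c(x)\ge\frac12\min f$ on all of $\mathcal X$, endpoints included. Thus
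$$Ew(x,X)=1,\qquad 0\le w\le C/h,\qquad w(x,u)=0\ \text{ if }|u-x|>h. \tag{3}$$

**Lemma 1** *Let $q$ be measurable with $|q(x,y)|\le M(y)$, and put*
$$D(x)=\frac1n\sum_{t=1}^nw(x,X_t)q(x,Y_t)-E_xq(x,Y).$$
*Then $E|D(x)|^4$ and $E|D(X_i)|^4$ are at most $C\{h^4+(nh)^{-2}\}$.*

*Proof* We may take $q$ scalar. For fixed $x$, the variables $\xi_t=w(x,X_t)q(x,Y_t)$ are independent and identically distributed. By (2) and (3),
$$|E\xi_t-E_xq(x,Y)|\le Ch,\qquad E\xi_t^2\le C/h,\qquad E\xi_t^4\le C/h^3 .$$
Expanding the fourth power gives
$$E\Big|\frac1n\sum_t(\xi_t-E\xi_t)\Big|^4\le\frac{C(nh^{-3}+n^2h^{-2})}{n^4}\le\frac C{(nh)^2}.$$
This proves the first bound.

For the second, keep the point $x=X_i$ but replace $Z_i$ in the sum by an independent copy $Z'$. The first bound then applies conditionally on $X_i$. The replacement changes $D(X_i)$ by at most $C\{M(Y_i)+M(Y')\}/(nh)$, whose fourth moment is $O\{(nh)^{-4}\}$. □

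**Lemma 2** *Let $L$ be twice continuously differentiable on the ball $|v|\le r$, with $g=\nabla L(0)$. Let $J$ be symmetric with eigenvalues at least $\lambda$. Suppose that $|\nabla^2L(v)+J|\le e+A|v|$ on the ball, with $e\le\lambda/4$, and that $|g|<\lambda r/2$. Then $L$ has exactly one stationary point $\hat v$ in the ball, it is the unique maximizer there, and*
$$|\hat v|\le2|g|/\lambda,\qquad |\hat v-J^{-1}g|\le C(e+|g|)|g|.$$

*Proof* The eigenvalues of $\nabla^2L$ are at most $-\lambda/2$. So $L$ is strictly concave and
$$v^T\nabla L(v)\le|g||v|-\lambda|v|^2/2 .$$
The right side is negative on the boundary, so the maximizer $\hat v$ is interior and is the only stationary point. Taking $v=\hat v$ gives the first bound. The second follows from
$$J\hat v-g=\int_0^1\{\nabla^2L(t\hat v)+J\}\hat v\,dt. \qquad\square$$

### Proof of Theorem 1

Write $\theta_i=\theta(X_i)$ and $I_i=I_\theta(X_i)$.

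**Step 1: the local estimates.** Let $L_i(v)=\ell_1(\theta_i+v;X_i)/\{nc(X_i)\}$, and put
$$S_i=\nabla L_i(0)=\frac1n\sum_tw(X_i,X_t)s(\theta_i,Y_t),\qquad \bar M_i=\frac1n\sum_tw(X_i,X_t)M(Y_t),$$
$$e_i=|S_i|+|\nabla^2L_i(0)+I_i|+|\bar M_i-E_{X_i}M(Y)| .$$
Apply Lemma 1 with $q$ equal to $s(\theta(x),y)$, $H(\theta(x),y)$ and $M(y)$. By (A1),
$$E\sum_ie_i^4\le C\{nh^4+(nh^2)^{-1}\}\to0. \tag{4}$$
In particular, $\max_ie_i=o_p(1)$.

When $e_i\le1$ we have $\bar M_i\le A$, and then (1) gives $|\nabla^2L_i(v)+I_i|\le e_i+A|v|$. So, with probability tending to one, Lemma 2 applies to all the $L_i$ at once. This proves (i), and the errors $\delta_i=\tilde\theta(X_i)-\theta_i$ satisfy
$$|\delta_i|\le Ce_i,\qquad |\delta_i-I_i^{-1}S_i|\le Ce_i^2,\qquad i=1,\dots,n. \tag{5}$$
We work on this event from now on.

**Step 2: the global score.** Let $L(v)=\ell_2(\beta+v)/n$ and $g=\nabla L(0)$. Put
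$$G(z)=H_{\beta m}(\theta(x),y)[I_\theta^{-1}(x)]_m,$$
so that $|G(z)|\le CM(y)$ and $E_xG(Z)=-a(x)$. Taylor's formula, (1) and (5) give
$$\sqrt n\,g=\frac1{\sqrt n}\sum_i\{s_\beta(\theta_i,Y_i)+G(Z_i)S_i\}+R,$$
where, by the Cauchy–Schwarz inequality and (4),
$$|R|\le\frac C{\sqrt n}\sum_iM(Y_i)e_i^2\le C\Big\{\frac1n\sum_iM(Y_i)^2\Big\}^{1/2}\Big\{\sum_ie_i^4\Big\}^{1/2}=o_p(1).$$
Define $U(z,z')=w(x,x')G(z)s(\theta(x),y')+\varpi(z')$. Substituting the definition of $S_i$, we obtain
$$\sqrt n\,g=\frac1{\sqrt n}\sum_i\psi(Z_i)+n^{-3/2}\sum_{i,t}U(Z_i,Z_t)+o_p(1). \tag{6}$$

**Step 3: the double sum is negligible.** The terms with $i=t$ contribute $O_p(n^{-1/2}h^{-1})=o_p(1)$, because $E|U(Z,Z)|\le C/h$.

For the other terms, let $U_1(z)=EU(z,Z)$, $U_2(z')=EU(Z,z')$ and $U_{12}=U(Z_1,Z_2)$. Terms with no common index are independent. Pairs of terms with exactly one common index contribute $n(n-1)(n-2)\operatorname{Var}\{U_1(Z)+U_2(Z)\}$ to the variance. Fewer than $2n^2$ pairs have both indices in common. Hence
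$$E\Big|n^{-3/2}\sum_{i\ne t}U(Z_i,Z_t)\Big|^2\le n|EU_{12}|^2+2E|U_1(Z)|^2+2E|U_2(Z)|^2+\frac2nE|U_{12}|^2. \tag{7}$$
The last term is $O\{(nh)^{-1}\}$ by (3).

For the first two terms, note that $E\varpi(Z)=0$. So $U_1(z)=G(z)\gamma(x)$, where
$$\gamma(x)=\int_{\mathcal X}w(x,u)f(u)E_us(\theta(x),Y)\,du .$$
The function $u\mapsto E_us(\theta(x),Y)$ vanishes at $u=x$. By (2) and (A2), its product with $f(u)$ is $d(x)(u-x)+O\{(u-x)^2\}$ uniformly in $x$, with $d$ bounded. Thus $|\gamma(x)|\le Ch$ everywhere. By the symmetry of $K$, $|\gamma(x)|\le Ch^2$ unless $x$ is within $h$ of an endpoint, and $X$ falls there with probability $O(h)$. Therefore
$$n|EU_{12}|^2\le Cn\{E|\gamma(X)|\}^2\le Cnh^4\to0,\qquad E|U_1(Z)|^2\le Ch^2\to0 .$$

For the third term, we have
$$U_2(z')=\varpi(z')-\int_{\mathcal X}K_h(x'-x)\frac{f(x)}{c(x)}\,a(x)s(\theta(x),y')\,dx .$$
If $x'$ is interior, then $f(x)/c(x)\to1$ uniformly over $|x-x'|\le h$. By continuity, the integral tends to $\varpi(z')$. Since $|U_2(z')|\le CM(y')$, dominated convergence gives $E|U_2(Z)|^2\to0$.

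So (7) tends to zero, and (6) becomes
$$\sqrt n\,g=\frac1{\sqrt n}\sum_i\psi(Z_i)+o_p(1). \tag{8}$$
The variable $\psi(Z)$ has mean zero and finite variance. Hence $\sqrt n\,g\xrightarrow{D}N(0,\Sigma)$.

**Step 4: the global estimate.** By (1), $\nabla^2L(0)$ differs from $n^{-1}\sum_iH_{\beta\beta}(\theta_i,Y_i)$ by at most $\max_i|\delta_i|\cdot n^{-1}\sum_iM(Y_i)=o_p(1)$. So $e=|\nabla^2L(0)+B|=o_p(1)$ by the law of large numbers.

On the ball $|v|\le r$, the Hessian $\nabla^2L$ is Lipschitz with constant $n^{-1}\sum_iM(Y_i)$, which is at most $A$ with probability tending to one. Lemma 2 with $J=B$ now gives (ii) and
$$\hat\beta-\beta=B^{-1}g+o_p(n^{-1/2}).$$
Together with (8), this proves the theorem. □

### Proof of Theorem 2

Define $c$ and $w$ with $\eta$ in place of $h$, and let $L(v)=\ell_3(m(x)+v;x)/\{nc(x)\}$. By Lemma 1 at the fixed point $x$, (1) and Theorem 1,
$$\nabla^2L(0)=-I_m(x)+o_p(1),\qquad \nabla L(0)=T+O_p(n^{-1/2}),$$
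where $T=n^{-1}\sum_tw(x,X_t)s_m(\theta(x),Y_t)$. Also, $\nabla^2L$ is Lipschitz with constant $A$, with probability tending to one.

Since $\Lambda(x)=0$,
$$f(x+u)\Lambda(x+u)=f(x)\Lambda'(x)u+\{f'(x)\Lambda'(x)+\tfrac12f(x)\Lambda''(x)\}u^2+o(u^2).$$
As $K$ is symmetric and $c(x)\to f(x)$, this gives $ET=I_m(x)\Delta(x)+o(\eta^2)$. By the information identity, $n\eta\operatorname{Var}T\to\nu_0I_m(x)/f(x)$. The fourth moments of the summands of $\sqrt{n\eta}\,(T-ET)$ add up to $O\{(n\eta)^{-1}\}$, so Lyapunov's central limit theorem applies.

Lemma 2 with $J=I_m(x)$ gives existence, uniqueness and
$$\hat m(x)-m(x)=I_m^{-1}(x)T+o_p\{\eta^2+(n\eta)^{-1/2}\}.$$
The result follows. □

### Proof of Proposition 1

Let $d_i=\sum_tK\{(X_t-X_i)/h\}$ and $W_{it}=K\{(X_t-X_i)/h\}/d_i$, and write $\mathbf Y=(Y_1,\dots,Y_n)^T$. Then $\tilde m(X_i)=(W\mathbf Y)_i$ and $\hat\sigma^2=|\mathbf Y-W\mathbf Y|^2/n$. Hence $\sqrt n(\hat\sigma^2-1)=N_n-R_n$, where
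$$N_n=\frac{|\mathbf Y|^2-n}{\sqrt n}\xrightarrow{D}N(0,2),\qquad R_n=\frac{\mathbf Y^TQ\mathbf Y}{\sqrt n},\qquad Q=W+W^T-W^TW .$$

Put $\tau=\operatorname{tr}W=\sum_i1/d_i\ge n^2/\sum_id_i$. Since $E\sum_id_i\le n+n^2h$, we have $1/\tau=O_p(h)$. The rows of $W$ sum to one and $W_{it}\le W_{ii}$. So the Frobenius norm satisfies $\|W\|_F^2\le\tau$, and $\operatorname{tr}Q\ge\tau$.

Cut the line into cells of length $h/2$. If $X_i$ lies in a cell containing $N$ observations, then $d_i\ge N/2$. Each cell therefore contributes at most 2 to a column sum of $W$, and at most five cells contribute. The squared operator norm is at most the largest row sum times the largest column sum. Hence $|W|^2\le10$ and $\|Q\|_F^2\le C\tau$.

Given the covariates, $\mathbf Y^TQ\mathbf Y$ thus has mean at least $\tau$ and variance $2\|Q\|_F^2\le C\tau$. Chebyshev's inequality gives $P\{R_n\ge\tau/(2\sqrt n)\}\to1$.

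Along a subsequence on which $nh^2$ is bounded, it follows that $P(R_n>0)\to1$ and $1/R_n=O_p(1)$. Since $N_n$ is tight, $E\arctan N_n-E\arctan(N_n-R_n)$ has a positive lower limit along this subsequence. So $N_n-R_n$ cannot have the same limit law as $N_n$. □

### A remark on maximizers over compact sets

This remark is not used above. It applies the argument of Wald (1949), under (A1)–(A5).

Let $\Theta_1$ be a compact admissible set that is invariant under relabelling and contains the balls in Theorem 1(i). Then, with probability tending to one, for all $i$ every maximizer of $\ell_1(\cdot\,;X_i)$ over $\Theta_1$ is a relabelling of $\tilde\theta(X_i)$.

To see this, enlarge $\Theta$ and $M$ so that (1) holds on $\Theta_1$. Apply Lemma 1 to $M$ and to $\ell(\vartheta,\cdot)$ for $\vartheta$ in an arbitrarily fine finite net. This gives
$$\max_i\sup_{\vartheta\in\Theta_1}\Big|\frac{\ell_1(\vartheta;X_i)}{nc(X_i)}-E_{X_i}\ell(\vartheta,Y)\Big|=o_p(1).$$
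The components of $\theta(x)$ are distinct, since otherwise two coordinates of the score would be proportional, contradicting (A4). A finite normal mixture determines its distinct components and their weights (Teicher 1963). By Jensen's inequality, therefore, $E_x\ell(\vartheta,Y)<E_x\ell(\theta(x),Y)$ unless $\vartheta$ is a relabelling of $\theta(x)$.

By compactness, this gap is bounded away from zero over the pairs $(x,\vartheta)$ for which every relabelling of $\vartheta$ is at distance at least $r$ from $\theta(x)$. So, with probability tending to one, each maximizer has a relabelling inside the ball, and Theorem 1(i) identifies it.

Likewise, $\ell_2(b)/n\to E\ell((m(X),b),Y)$ in probability, uniformly on compact admissible sets. If the $k$ means are distinct at some point of $\mathcal X$, they are distinct on an interval, and this limit is maximized only at $\beta$. In that case $\hat\beta$ is, with probability tending to one, the maximizer of $\ell_2$ over any fixed compact admissible set containing the ball in Theorem 1(ii).
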